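\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{An Eckart--Young Theorem for Variational Inference\\ with Selective Circuits in Subcritical Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective sum-product networks (SPNs) form a variational family whose evidence lower bound (ELBO) can be evaluated exactly on Ising models. We determine how tight this bound can be, model by model and as a function of circuit size. We treat Ising models, sparse or dense, that are \emph{subcritical}: the coupling matrix has bounded norm, the susceptibility is bounded in every external field at the given and all higher temperatures, and no spin is nearly frozen. Let $\tau_r$ be the squared Frobenius distance from the coupling matrix to the matrices of real rank-width at most $r$. On $n$ variables, every selective SPN of size $m$ has ELBO gap $\Omega(\tau_r)$ for $r=\Theta(\log^3 n\log m)$. Conversely, for every $r$, some selective SPN of size $(n/\varepsilon)^{O(r)}$ has gap $O(\tau_r)+\varepsilon$. Choosing the best circuit is thus equivalent to hierarchical low-rank approximation of one matrix, up to a constant factor in the gap, the additive $\varepsilon$, and polylogarithmic factors in the log-size. The lower bound also holds at every temperature when the local fields are bounded. For subcritical models we deduce a randomized quasi-polynomial-time algorithm whose gap is within a factor $O(\log^{3/2}n)$, plus $\varepsilon$, of that of the best selective SPN of size $m$. The characterization fails without selectivity, and it fails immediately beyond the spectral high-temperature threshold.
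\end{abstract}

\section{Introduction}

A variational family is useful when its ELBO is both computable and close to the log partition function. Shih and Ermon~\cite{shih}, following Lowd and Domingos~\cite{lowd}, settled the first requirement for a large family. They showed that the ELBO of a selective SPN can be computed exactly, in time linear in the circuit size for each term of the log-density. In their experiments, these circuits improved on mean-field and on structured mean-field~\cite{saul}.

The second requirement is less well understood. For a given model, how small a gap can a circuit of size $m$ reach, and which circuit reaches it? Treewidth governs exact compilation of bounded-degree monotone formulas~\cite{amarilli}, but it cannot answer this question. It ignores the strength of the interactions, and some models on the complete graph have small circuits. Lower bounds for approximation are known for specific targets~\cite{martens,decolnet,leland,le}, but they do not say which feature of a general model makes it hard. The difficulty is that a circuit may branch on complicated functions of the variables and then split the variables differently in every branch.

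We show that for subcritical Ising models the answer is a quantity from linear algebra. Split the variables recursively into two parts, and approximate the coupling matrix $J$ by a matrix in which each part interacts with its complement through a block of rank at most $r$. Let $\tau_r(J)$ be the least squared Frobenius error over all such hierarchies and matrices. The Eckart--Young theorem expresses the error of a low-rank approximation through the discarded singular values. In the same way, $\tau_r(J)$ gives the error of the best selective SPN, with the logarithm of the size playing the role of the rank.

The paper has four main results. Constants depend only on the parameter $\chi$ of Definition~\ref{def:sub}.
\begin{itemize}
\item Every selective SPN of size $m$ has gap $\Omega(\tau_r(J))$ with $r=\Theta(\log^3n\log m)$ (Theorem~\ref{thm:lower}). This holds for all subcritical models, and at every temperature for models with bounded local fields. The depth and architecture of the circuit are unrestricted.
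\item For subcritical models, gap $O(\tau_r(J))+\varepsilon$ is attained with size $(n/\varepsilon)^{O(r)}$ (Theorem~\ref{thm:upper}). Hence circuits that follow a single hierarchy can match arbitrary selective SPNs, up to a constant factor and $\varepsilon$, at quasi-polynomial cost (Corollary~\ref{cor:structured}).
\item For subcritical models, the structure and parameters of a circuit that competes with all selective SPNs of size $m$, up to a factor $O(\log^{3/2}n)$ and $\varepsilon$, can be found in randomized quasi-polynomial time (Theorem~\ref{thm:alg}).
\item The characterization is false for non-selective SPNs. It covers zero-field models whose couplings have spectral width at most $1-\delta$, and it is false at width $1+\delta$, for every fixed $\delta>0$ (Section~\ref{sec:examples}).
\end{itemize}

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $J_{AB}$ for the submatrix with rows $A$ and columns $B$. If $G$ has singular values $s_1\ge s_2\ge\cdots$, padded with zeros, then $\tail_r(G)=\sum_{k>r}s_k^2$. By the Eckart--Young theorem, this is the squared Frobenius distance from $G$ to the matrices of rank at most $r$. The letter $g$ denotes an independent standard Gaussian vector.

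\subsection{Variational Inference}

Let $n\ge2$ and let $J$ be a symmetric $n\times n$ matrix with zero diagonal. The target is
\[
p(x)=p_{J,h}(x)=Z^{-1}\exp\big(\tfrac12x^\top Jx+h^\top x\big),\qquad x\in\{-1,1\}^n,
\]
with mean $\mu$. For a distribution $q$ on the variables in $S\subseteq[n]$, put
\[
\cL(q)=\E_q\big[\tfrac12x^\top J_{SS}\,x+h_S^\top x\big]+H(q).
\]
When $S=[n]$ this is the ELBO, and the \emph{gap} of $q$ is $\log Z-\cL(q)=\KL(q\|p)$.

\begin{definition}\label{def:sub}
Let $\chi\ge1$. The model $p_{J,h}$ is \textbf{$\chi$-subcritical} if
\begin{enumerate}
\item[(a)] $\|J\|\le\chi$;
\item[(b)] $\Cov(p_{sJ,h'})\preceq\chi I$ for all $s\in[0,1]$ and $h'\in\mathbb R^n$;
\item[(c)] $\operatorname{Var}_p(x_i)\ge1/\chi$ for all $i$.
\end{enumerate}
It is \textbf{$\chi$-bounded} if $|h_i|+\sum_j|J_{ij}|\le\chi$ for all $i$.
\end{definition}

Condition (c) is automatic when $h=0$. Condition (b) holds in two standard regimes.
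\begin{itemize}
\item If $J$ plus some diagonal matrix has spectrum in $[0,1-\delta]$, then (b) holds with $\chi=1/\delta$~\cite{ekz}. This includes every $J$ whose \emph{spectral width} $\lambda_{\max}-\lambda_{\min}$ is at most $1-\delta$.
\item In a ferromagnet, the covariance of $x_i$ and $x_j$ in any field is at most their zero-field correlation~\cite[Corollary~1.3]{dss}. With the FKG and Griffiths inequalities, this gives (b) whenever $\max_i\sum_j\E_{p_{J,0}}[x_ix_j]\le\chi$. This includes boxes of $\mathbb Z^d$ at every temperature above the critical one~\cite{abf}.
\end{itemize}
Boundedness implies (a) and involves no high-temperature assumption.

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\chi$ and may change between occurrences. We use the entropy inequality $\E_\rho f\le\KL(\rho\|p)+\log\E_pe^f$. The Hessian of a log-Laplace transform is a covariance matrix, so (b) gives, for all vectors $y$ and distributions $\rho$,
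\begin{equation}\label{eq:subg}
\log\E_p\,e^{y^\top(x-\mu)}\le\tfrac\chi2|y|^2,\qquad |\E_\rho x-\mu|^2\le2\chi\KL(\rho\|p).
\end{equation}

\subsection{Probabilistic Circuits}

An SPN is a directed acyclic graph of nonnegative weighted sums, products, and univariate leaf distributions. The \emph{scope} of a node is the set of variables below it. Children of a product have disjoint scopes, and children of a sum have equal scopes. The SPN is \emph{selective} if, on each input, every sum has at most one nonzero child. Its size is its number of edges. Weights can be rescaled so that each nonzero node computes a distribution. For $m\ge n$ let
\[
\gap_m(p)=\inf\{\KL(q\|p): q\text{ is a selective SPN of size at most }m\}.
\]
A \emph{vtree} is a rooted binary tree with leaf set $[n]$. We write $S_v$ for the leaves below a node $v$, and $v',v''$ for its children. An SPN is \emph{structured} if all its scopes are sets $S_v$ of one vtree.

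\begin{definition}
The \textbf{width} of a symmetric matrix $K$ on a vtree is $\max_v\operatorname{rank}K_{S_vS_v^c}$. Its \textbf{rank-width} is its least width on any vtree. We set
\[
\tau_r(J)=\min\{\|J-K\|_F^2: K\text{ is symmetric with rank-width at most }r\}.
\]
\end{definition}

This is the rank-width of Oum and Seymour~\cite{oum}, taken over the reals. It does not depend on the diagonal of $K$. Call a split $U=A\sqcup B$ \emph{balanced} if $|A|,|B|\le2|U|/3$. If $K$ has rank-width at most $r$, then every $U$ with $|U|\ge2$ has a balanced split with
\begin{equation}\label{eq:split}
\tail_r(J_{AB})\le\|(J-K)_{UU}\|_F^2 .
\end{equation}
Indeed, descend the vtree toward the child containing more of $U$ until $A=S_v\cap U$ has at most $2|U|/3$ elements. Then $\operatorname{rank}K_{AB}\le r$.

\section{The Variational Gap of Selective SPNs}

\begin{theorem}\label{thm:lower}
Let $p=p_{J,h}$ be $\chi$-subcritical or $\chi$-bounded. For all $m\ge n$ and $r\ge C\log^3n\log m$,
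\[
\gap_m(p)\ge c\,\tau_r(J).
\]
\end{theorem}

The proof improves the circuit. We replace each product by a coupling of its two factors. This keeps all means fixed and all summands disjoint, so the gains in the ELBO add up exactly, and their total cannot exceed the gap. The main step is to show that a coupling gains the tail of the singular values of the block of $J$ between the factors. This needs each factor to fluctuate in all but a few directions, which we quantify first.

\subsection{Directions of Small Variance}

Let $\kappa\in(0,\frac12]$ be a constant fixed in Lemma~\ref{lem:var}. For a distribution $\alpha$ on any subset of the variables, define
\[
V(\alpha)=\E\Cov_\alpha\big(x\mid x+g/\sqrt2\big),\qquad
e(\alpha)=\max_{0\preceq Q\preceq I}\tr\big(Q(\kappa I-V(\alpha))\big).
\]
Thus $e(\alpha)\ge0$ is a soft count of the directions in which a noisy observation leaves little variance, and
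\begin{equation}\label{eq:e}
\tr(QV(\alpha))\ge\kappa\tr Q-\lambda e(\alpha)\qquad\text{whenever }0\preceq Q\preceq\lambda I.
\end{equation}

\begin{lemma}\label{lem:var}
There is $\kappa=\kappa(\chi)$ such that $e(\rho)\le4\KL(\rho\|p)$ for every distribution $\rho$ on $\{-1,1\}^n$.
\end{lemma}

\begin{proof}
Let $\Delta=\KL(\rho\|p)$ and $\Lambda=J+(\chi+2)I$, so that $2I\preceq\Lambda\preceq4\chi I$. Observe $\xi=\Lambda x+\Lambda^{1/2}g$. The likelihood cancels the quadratic term of $p$, so $p(\cdot\mid\xi)$ is a product distribution with means $a_i=\tanh(h_i+\xi_i)$. Since $\Lambda^{-1}\preceq I/2$, the observation $x+g/\sqrt2$ can be simulated from $\xi$. Hence $V(\rho)\succeq\E\Cov_\rho(x\mid\xi)$.

Take $x\sim\rho$, and let $\zeta_i=x_i-\E[x_i\mid\xi,x_{<i}]$ and $b=x-a-\zeta$. The chain rule and Pinsker's inequality give $\E|b|^2\le2\Delta$. The $\zeta_i$ are uncorrelated, and $x-\E[x\mid\xi]=\zeta+b-\E[b\mid\xi]$. Therefore
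\[
V(\rho)\succeq\tfrac12\operatorname{diag}(\E\zeta_i^2)-\E\Cov(b\mid\xi)
\succeq\tfrac14\operatorname{diag}\big(\E(x_i-a_i)^2\big)-R,
\]
where $R=\frac12\operatorname{diag}(\E b_i^2)+\E\Cov(b\mid\xi)\succeq0$ has trace at most $3\Delta$. Since $1-|\tanh t|\ge e^{-2|t|}$, Jensen's inequality gives $\E(x_i-a_i)^2\ge\exp(-4\E|h_i+\xi_i|)$. It now suffices to show that $\E|h_i+\xi_i|\le C$ outside a set $T$ of at most $\Delta$ indices. Then $\kappa=e^{-4C}/4$ yields $e(\rho)\le\kappa|T|+3\Delta\le4\Delta$.

For bounded models we can take $T=\emptyset$. For subcritical models write $h+\xi=\theta+u+\Lambda^{1/2}g$, with $\theta=h+\Lambda\mu$ and $u=\Lambda(x-\mu)$. For $s=\pm1$, condition (c) and \eqref{eq:subg} give
\[
\frac1{4\chi}\le p(x_i=-s)\le\E_p\,e^{-2s(h_i+\xi_i)}\le Ce^{-2s\theta_i},
\]
so $|\theta_i|\le C$. Let $T=\{i:\E_\rho|u_i|>9\chi^3+1\}$. Summing \eqref{eq:subg} over sign patterns on $T$ gives
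\[
\log\E_p\exp\sum_{i\in T}|u_i|\le|T|(\log2+8\chi^3)\le9\chi^3|T|.
\]
The entropy inequality then shows that $|T|\le\Delta$.
\end{proof}

We need a version of $e$ that is stable under conditioning. Define the \emph{deficiency}
\[
d(\alpha)=\sup\ \E\big[e(\tilde\alpha)-4\KL(\tilde\alpha\|\alpha)\big],
\]
where the supremum is over random distributions $\tilde\alpha$ with $\E\tilde\alpha=\alpha$. In particular $d(\alpha)\ge e(\alpha)$.

\begin{lemma}\label{lem:add}
Let $\rho$ be a distribution on $\{-1,1\}^n$ under which disjoint blocks $x_{S_1},\dots,x_{S_k}$ are independent, with laws $\alpha_1,\dots,\alpha_k$. Then $\sum_jd(\alpha_j)\le4\KL(\rho\|p)$.
\end{lemma}

\begin{proof}
Take independent $\tilde\alpha_j$ with $\E\tilde\alpha_j=\alpha_j$, and put $\tilde\rho(x)=\rho(x)\prod_j\tilde\alpha_j(x_{S_j})/\alpha_j(x_{S_j})$. Then $\E\tilde\rho=\rho$, the marginal of $\tilde\rho$ on the blocks is $\bigotimes_j\tilde\alpha_j$, and $\KL(\tilde\rho\|\rho)=\sum_j\KL(\tilde\alpha_j\|\alpha_j)$. Observing more coordinates reduces the expected covariance, so $V(\tilde\rho)_{S_jS_j}\preceq V(\tilde\alpha_j)$. A block-diagonal $Q$ therefore shows $\sum_je(\tilde\alpha_j)\le e(\tilde\rho)$. By Lemma~\ref{lem:var},
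\[
\sum_j\E e(\tilde\alpha_j)\le4\,\E\KL(\tilde\rho\|p)=4\KL(\rho\|p)+4\sum_j\E\KL(\tilde\alpha_j\|\alpha_j).\qedhere
\]
\end{proof}

\subsection{The Gain at a Product Node}

Let $\alpha,\beta$ be distributions on disjoint sets of variables $A,B$, with means $a,b$, and let $G=J_{AB}$. Define
\[
\Phi(\alpha,\beta)=\max_\pi\ \big\{\E_\pi[(x-a)^\top G(y-b)]-\KL(\pi\|\alpha\otimes\beta)\big\}\ge0,
\]
where $\pi$ ranges over couplings of $\alpha$ and $\beta$. The expression being maximized equals $\cL(\pi)-\cL(\alpha\otimes\beta)$.

\begin{lemma}\label{lem:couple}
There is a constant $C_1=C_1(\chi)$ such that:
\begin{enumerate}
\item[(i)] $\|G\|_F^2\le C_1\big(\Phi(\alpha,\beta)+\chi^2(d(\alpha)+d(\beta))\big)$;
\item[(ii)] $\tail_r(G)\le C_1\Phi(\alpha,\beta)$ for every positive integer $r\ge C_1(d(\alpha)+d(\beta))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $0\le\lambda\le\chi^2$. Let $\varphi(t)=\min(t,\lambda)$, and for a matrix $M$ let $\Psi(M)=\tr\varphi(MM^\top)=\tr\varphi(M^\top M)$. We prove
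\begin{equation}\label{eq:psi}
\Psi(G)\le C_1\big(\Phi(\alpha,\beta)+\lambda(d(\alpha)+d(\beta))\big).
\end{equation}
Taking $\lambda=\chi^2$ gives (i). Taking $\lambda=s_r(G)^2$ gives (ii), because then $\Psi(G)=r\lambda+\tail_r(G)$.

\emph{The coupling.} Let $w_t$ be a Brownian motion in $\mathbb R^B$. Starting from $\alpha$ and $\beta$, solve
\[
\mathrm d\beta_t(y)=\beta_t(y)\,(y-b_t)^\top\mathrm dw_t,\qquad
\mathrm d\alpha_t(x)=\alpha_t(x)\,(x-a_t)^\top G\Sigma_t\,\mathrm dw_t .
\]
Here $a_t,\Gamma_t$ are the mean and covariance of $\alpha_t$, and $b_t,\Sigma_t$ are those of $\beta_t$. This is a finite system with polynomial coefficients that preserves the probability simplices, so it has a global solution. Both processes are bounded martingales, and so $\pi=\E[\alpha_1\otimes\beta_1]$ is a coupling of $\alpha$ and $\beta$. Put
\[
X=\int_0^1\E\tr\big(\Gamma_tG\Sigma_t^2G^\top\big)\,\mathrm dt .
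\]
We have $\mathrm da_t=\Gamma_tG\Sigma_t\,\mathrm dw_t$ and $\mathrm db_t=\Sigma_t\,\mathrm dw_t$. It\^o's formula gives
\[
\E_\pi[(x-a)^\top G(y-b)]=X,\qquad \E\KL(\alpha_t\|\alpha)\le\E\KL(\alpha_1\|\alpha)=X/2\quad(t\le1).
\]
Since $\alpha\otimes\beta=\E[\alpha\otimes\beta_1]$, joint convexity gives $\KL(\pi\|\alpha\otimes\beta)\le X/2$. Hence $\Phi(\alpha,\beta)\ge X/2$.

\emph{The first factor.} We have $\Gamma_t\succeq V(\alpha_t)$ and $G\Sigma_t^2G^\top\succeq\varphi(G\Sigma_t^2G^\top)$. By \eqref{eq:e}, the trace in $X$ is at least $\kappa\Psi(G\Sigma_t)-\lambda e(\alpha_t)$. The definition of $d$ gives $\E e(\alpha_t)\le d(\alpha)+2X$. Thus
\begin{equation}\label{eq:X}
(1+2\lambda)X\ge\kappa\int_0^1\E\Psi(G\Sigma_t)\,\mathrm dt-\lambda d(\alpha).
\end{equation}

\emph{The second factor.} The process $\beta_t$ is stochastic localization~\cite{eldan13}. It has the law of the posterior of $y\sim\beta$ given $(sy+w'_s)_{s\le t}$, for an independent Brownian motion $w'$~\cite{elalaoui}. In particular $\E\Sigma_t$ is nonincreasing and $\E\Sigma_2=V(\beta)$. The increment from time $t$ to $t+1$ is an observation $y+g$. The best affine estimate of $y$ from it has error covariance $R_t=\Sigma_t(I+\Sigma_t)^{-1}$. The posterior mean does at least as well, so for $t\le1$,
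\[
\E R_t\succeq\E\Sigma_{t+1}\succeq V(\beta).
\]
Let $Q=\varphi(G^\top G)$. The map $\tr\varphi(\cdot)$ is monotone in the semidefinite order. Using $\Sigma_t^2\succeq R_t^2$, then $G^\top G\succeq Q$, and then $R_tQR_t\preceq\lambda I$, we get
\[
\Psi(G\Sigma_t)\ge\Psi(GR_t)\ge\tr\varphi(R_tQR_t)=\tr(QR_t^2).
\]
Now $R_t^2\succeq2\kappa R_t-\kappa^2I$ and $\tr Q=\Psi(G)$. So \eqref{eq:e} gives $\E\Psi(G\Sigma_t)\ge\kappa^2\Psi(G)-2\kappa\lambda e(\beta)$. Substituting into \eqref{eq:X} yields
\[
\kappa^3\Psi(G)\le(1+2\chi^2)X+\lambda(d(\alpha)+d(\beta)),
\]
which proves \eqref{eq:psi}.
\end{proof}

\subsection{From a Circuit to a Hierarchy}

We use the usual balanced decomposition of a circuit~\cite{martens,bova}, in a form that can be iterated.

\begin{lemma}\label{lem:balance}
Let $q$ be a selective SPN on $S$, $|S|\ge2$, with binary products and at most $N$ nodes. Then $q$ is a mixture of at most $N$ distributions $\alpha_z\otimes\beta_z$ with disjoint supports. Each is a product across a balanced split of $S$, and its two factors are selective SPNs with binary products and at most $N$ nodes.
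\end{lemma}

\begin{proof}
Given $x$ with $q(x)>0$, walk down from the root. At a sum take the nonzero child. At a product take the child of larger scope, with ties fixed in advance. Stop at the first node $z$ whose scope $A$ has size at most $2|S|/3$. Then $|A|>|S|/3$. The stopping node partitions the support of $q$, and the part of $q$ that stops at $z$ is $z(x_A)\,o_z(x_{S\setminus A})$. Here $o_z$ is the sum, over all such walks to $z$, of the product of the edge weights and the values of the bypassed children of products.

To compute $o_z$, keep the nodes and edges on these walks, keep the subcircuits of the bypassed children, and replace $z$ by $1$. Bypassed children have scope disjoint from $A$ and of size at most $|S|/2$. Their subcircuits therefore avoid the walks, and no node is duplicated. If a retained sum on a walk had two nonzero children, then choosing $x_A$ with $z(x_A)>0$ would contradict the selectivity of $q$. It remains to contract unary products and normalize.
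\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q$ be a selective SPN of size at most $m$, with gap $D$. After making its products binary, it has at most $N=3m$ nodes.

\emph{Step 1: a random vtree.} Apply Lemma~\ref{lem:balance} recursively, starting from $q_\emptyset=q$:
\[
q_v=\sum_z\pi_{v,z}\ q_{vz0}\otimes q_{vz1}.
\]
Call the index sequences $v$ \emph{contexts}, and let $S_v$ be the scope of $q_v$. The recursion reaches single variables by depth $L=\lceil\log_{3/2}n\rceil$. There are at most $e^\omega$ contexts, where $\omega=(L+1)\log(2N)\ge1$. Starting at the root, draw $z\sim\pi_v$ independently at each context reached, and continue to both $v'=vz0$ and $v''=vz1$. This produces a random vtree $\cT$. Sampling independently at its leaves gives $x\sim q$. For an internal node $v$ of $\cT$ let $G_v=J_{S_{v'}S_{v''}}$.

The sum of $e^{-\omega|W|}$ over all sets $W$ of contexts is at most $\exp(1)$. Hence any random set $W$ of contexts has $H(W)\le1+\omega\E|W|$. If $W$ is jointly distributed with $x\sim\rho$, it follows that
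\begin{equation}\label{eq:reveal}
\E\KL\big(\rho(\cdot\mid W)\,\|\,p\big)=\KL(\rho\|p)+I(x;W)\le\KL(\rho\|p)+1+\omega\E|W|.
\end{equation}

\emph{Step 2: the gains add up.} Define $q_v^*$ from the bottom up. On a single variable, $q_v^*=q_v$. Otherwise $q_v^*$ is the mixture, with weights $\pi_{v,z}$, of couplings attaining $\Phi(q^*_{vz0},q^*_{vz1})$. By induction, $q_v^*$ has the same mean as $q_v$, and its support lies in that of $q_v$. Write $\Phi_v=\Phi(q^*_{v'},q^*_{v''})$ for internal nodes of $\cT$.

Let $q^{(\ell)}$ be obtained from the recursion for $q$ by substituting $q_v^*$ for $q_v$ at depth $\ell$. Every mixture involved still has disjoint supports. Its value of $\cL$ is therefore $H(\pi_v)$ plus the average value of its components. A component contributes the values of its two factors, a bilinear term in their unchanged means, and, if it is a coupling, the gain $\Phi_v$. By induction,
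\[
\cL(q^{(\ell)})-\cL(q)=\E\sum_{v\in\cT,\ \mathrm{depth}(v)\ge\ell}\Phi_v .
\]
Since $\Phi_v\ge0$ and no ELBO exceeds $\log Z$, we conclude that
\begin{equation}\label{eq:gains}
\E\sum_{v\in\cT}\Phi_v\le D,\qquad \KL(q^{(\ell)}\|p)\le D\quad\text{for all }\ell.
\end{equation}

\emph{Step 3: few contexts have large deficiency.} Put $\Theta=32(L+1)\omega$, and call $v$ \emph{bad} if $d(q_v^*)>\Theta$. Let $W_\ell$ be the set of bad contexts of $\cT$ at depth $\ell$. Under $q^{(\ell)}$, given $W_\ell$, the blocks $x_{S_v}$ for $v\in W_\ell$ are independent with laws $q_v^*$. Lemma~\ref{lem:add}, \eqref{eq:reveal} and \eqref{eq:gains} give
\[
\Theta\,\E|W_\ell|\le4\big(D+1+\omega\E|W_\ell|\big).
\]
Summing over $0\le\ell\le L$, the set $W$ of all bad contexts of $\cT$ satisfies
\begin{equation}\label{eq:bad}
\E|W|\le\frac{D+1}{4\omega}.
\end{equation}

\emph{Step 4: the blocks above bad contexts are small.} Call a node of $\cT$ \emph{heavy} if it has a bad strict descendant in $\cT$, and \emph{light} otherwise. Call the maximal light nodes \emph{pieces}. Their scopes partition $[n]$. The set $W$ determines the heavy nodes, their choices of $z$, and the pieces. Beyond this, conditioning on $W$ only requires that each piece have no bad strict descendant. These requirements concern independent subtrees. So, with $x\sim q$ sampled from $\cT$, the law $\rho=q(\cdot\mid W)$ is a product over the pieces.

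Assign each piece to $A$ or $B$ by a fair coin, so that $\rho=\rho_A\otimes\rho_B$. We have $\Phi(\rho_A,\rho_B)\le\KL(\rho\|p)$, since no ELBO exceeds $\log Z$. Lemmas~\ref{lem:add} and~\ref{lem:couple}(i) now give $\|J_{AB}\|_F^2\le C\KL(\rho\|p)$. The average of the left side over the coins is $\frac12\sum_{v\text{ heavy}}\|G_v\|_F^2$. By \eqref{eq:reveal} and \eqref{eq:bad},
\begin{equation}\label{eq:heavy}
\E\sum_{v\text{ heavy}}\|G_v\|_F^2\le C(D+1).
\end{equation}

\emph{Step 5: the approximating matrix.} Let $r_0=\lceil2C_1\Theta\rceil$. The blocks $G_v$ and their transposes partition the off-diagonal entries of $J$. Form a symmetric $K$ by replacing $G_v$ with $0$ at heavy nodes, and with its best rank-$r_0$ approximation at light nodes. Each $K_{S_vS_v^c}$ consists of at most $L$ submatrices of these blocks or their transposes. So $K$ has width at most $Lr_0\le C\log^3n\log m$ on $\cT$. The children of a light node are not bad, and Lemma~\ref{lem:couple}(ii) gives, for every outcome of $\cT$,
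\[
\tau_r(J)\le\|J-K\|_F^2\le2\sum_{v\text{ heavy}}\|G_v\|_F^2+2C_1\sum_{v\in\cT}\Phi_v .
\]
If $D\ge1$, take expectations and use \eqref{eq:gains} and \eqref{eq:heavy} to get $\tau_r(J)\le CD$. If $D<1$, then by \eqref{eq:bad} the event $W=\emptyset$ has probability at least $\frac12$. On this event no node is heavy, and taking the conditional expectation gives $\tau_r(J)\le4C_1D$.
\end{proof}

\section{Construction of Near-Optimal Selective SPNs}

For subcritical models, Theorem~\ref{thm:lower} has a converse.

\begin{theorem}\label{thm:upper}
Let $p=p_{J,h}$ be $\chi$-subcritical. For every integer $r\ge1$ and $0<\varepsilon\le\frac12$, there is a structured selective SPN of size at most $(n/\varepsilon)^{Cr}$ with gap at most $C\tau_r(J)+\varepsilon$.
\end{theorem}

The proof, given in Appendix~\ref{app:upper}, has three parts. A matrix close to $J$ in Frobenius norm need not be subcritical, so we first repair the approximation. We then replace the discarded interactions by their mean fields. Finally, we compile the new model by rounding, at each vtree node, the $O(r)$ linear statistics through which the node acts on the other variables.

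For inverse-polynomial $\varepsilon$, Theorems~\ref{thm:lower} and~\ref{thm:upper} match up to a constant factor in the gap, the additive $\varepsilon$, and a factor $O(\log^4n)$ in the log-size. Composing them bounds the benefit of splitting the variables differently in different branches.

\begin{corollary}\label{cor:structured}
Let $p$ be $\chi$-subcritical, $m\ge n$ and $0<\varepsilon\le\frac12$. Some structured selective SPN of size at most $(n/\varepsilon)^{C\log^3n\log m}$ has gap at most $C\gap_m(p)+\varepsilon$.
\end{corollary}

The characterization also turns the search over circuits into a sequence of graph partitioning problems. To split a set of variables, we guess a few rows and columns that generate a low-rank approximation of the unknown off-diagonal block. Each guess assigns a squared error to every ordered pair of variables, and we look for a balanced directed cut of small total error. Recursing gives a vtree and a matrix, to which we apply the construction above. Running time is counted in real arithmetic, including rounding, exponentials and eigendecompositions.

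\begin{theorem}\label{thm:alg}
There is a randomized algorithm that takes $\chi$, a $\chi$-subcritical model $p$, an integer $m\ge n$ and $0<\varepsilon\le\frac12$, runs in time $(n/\varepsilon)^{C\log^6n\log^2m}$, and outputs a structured selective SPN $q$ of size at most $(n/\varepsilon)^{C\log^4n\log m}$. With probability at least $2/3$,
\[
\KL(q\|p)\le C\log^{3/2}n\cdot\gap_m(p)+\varepsilon .
\]
\end{theorem}

Appendix~\ref{app:alg} gives the proof. The ELBO of the output can be evaluated exactly by~\cite[Theorem~1]{shih}. It is a valid lower bound on $\log Z$ whatever the random choices were.

\section{Examples}\label{sec:examples}

\subsection{Dense Models}

The parameter $\tau_r$ distinguishes models with the same graph. Couplings $J_{ij}=\sum_{k\le r}\beta_k\theta_k^{|i-j|}$ have width at most $r$ on the vtree of prefixes. When such a model is subcritical, gap $\varepsilon$ is attained with size $(n/\varepsilon)^{Cr}$. In contrast, let $J_{ij}=\pm\beta/\sqrt n$ with $\beta>0$ fixed and any signs for which the model is subcritical. By \eqref{eq:split}, $\tau_r(J)\ge2\beta^2n/9-r\chi^2$. The gap therefore stays linear in $n$ up to size $\exp(\Omega(n/\log^3n))$.

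\subsection{Non-Selective SPNs}

Selectivity is what makes the entropy in~\cite{shih} exactly computable. It can be very costly in accuracy, even at high temperature.

\begin{proposition}
Let $k\ge3$ be a fixed integer, let $b$ be a large power of two, and let $n=b^k$. There is a $2$-subcritical model on which a non-selective SPN of size $O(n^3)$ has gap at most $1/n$, while every selective SPN of size at most $\exp(cn^{1/k}/\log^3n)$ has gap at least $cn^{1-2/k}$.
\end{proposition}

\begin{proof}
Let $M$ be a symmetric $b\times b$ Hadamard matrix and $P=(I+M/\sqrt b)/(2b)$, so $0\preceq P\preceq I/b$. Take $h=0$ and $n/b$ independent blocks, each with the off-diagonal part of $P$ as its couplings. The model is $2$-subcritical by the spectral condition, and $\|J\|\le1/b$. For $r\le b/36$, every balanced split of a block has
\[
\tail_r(J_{AB})\ge\frac1{18b}-\frac r{b^2}\ge\frac1{36b}.
\]
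By \eqref{eq:split}, $\tau_r(J)\ge n/(36b^2)$, and Theorem~\ref{thm:lower} gives the lower bound.

Let $\nu$ be the law of one block and $\xi=P^{1/2}x+g$. Each $\nu(\cdot\mid\xi)$ is a product distribution. By convexity of $t\mapsto1/t$,
\[
\E_\xi\sum_x\frac{\nu(x\mid\xi)^2}{\nu(x)}\le\E_{x,x'\sim\nu}\int\frac{\nu(\xi\mid x)^2}{\nu(\xi\mid x')}\,\mathrm d\xi=\E\,e^{|P^{1/2}(x-x')|^2}\le e^4 .
\]
The average of $\lceil e^4n^2\rceil$ independent such posteriors thus has expected chi-square divergence, and hence expected KL divergence, at most $n^{-2}$ from $\nu$. Fix one average that meets this bound and use it in every block.
\end{proof}

\subsection{Beyond the Spectral Threshold}

\begin{proposition}
For every $0<\delta<1$ and infinitely many $n$, there is a zero-field model of spectral width at most $1+\delta$ with the following properties. A selective SPN of size $O(n^2)$ has gap $o(1)$, yet $\tau_r(J)\ge cn/\log^4n$ for all $r\le cn/\log^4n$. Here $c>0$ depends on $\delta$.
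\end{proposition}

\begin{proof}
Place $k$ spins on a $3$-regular expander with couplings $\delta/24$. Add $t=k\lceil\log k\rceil^4$ spins with Curie--Weiss couplings $(1+\delta/2)/t$. Couple every pair across the two groups with strength $\delta/(8\sqrt{kt})$. The Curie--Weiss part has spectral width $1+\delta/2$ and the other two parts have norm $\delta/8$ each, so the total width is at most $1+\delta$. Every balanced split of the expander cuts $\Omega(k)$ edges, and \eqref{eq:split} gives the bound on $\tau_r$.

Let $Y$ be the sum of the $t$ spins. In the low-temperature Curie--Weiss model, $|Y|\ge ct$ with probability $1-o(1)$. Summing out the expander reweights this law by an even convex function of $Y$, which can only increase that probability. Given such a $Y$, every expander spin has a local field of the sign of $Y$ and of size at least $c\log^2k$. So all expander spins agree with probability $1-o(1)$. Conditioning $p$ on this event gives gap $o(1)$. The conditional law is a selective SPN of size $O(n^2)$: branch on the common value, and then track the partial sums of the other spins.
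\end{proof}

\section{Related Work}

The closest work is that of Lowd and Domingos~\cite{lowd} and Shih and Ermon~\cite{shih}, who introduced these circuits as variational families and evaluated them empirically. For mean-field inference, upper bounds on the gap in terms of Frobenius and Schatten norms are known at all temperatures~\cite{jkm,jkr,eldan18,augeri}. Our bounds need stronger assumptions, but they are two-sided for each subcritical instance and describe the dependence on circuit size.

Amarilli et al.~\cite{amarilli} relate exact compilation of monotone formulas of bounded degree and arity to treewidth. Lower bounds for approximation by circuits appear in~\cite{martens,decolnet}, and Leland and Choi~\cite{leland} separate selective from general SPNs at constant total variation error. Le~\cite{le} determines the order of the optimal KL error of polynomial-size circuits for a family of continuous models on the square grid. That result has sharper logarithms than ours and does not require selectivity. Theorem~\ref{thm:lower} instead applies to arbitrary interaction patterns, including dense ones whose couplings tend to zero.

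Near-optimal hierarchical matrix approximation on a given tree is studied in~\cite{chen24,amsel}, and low-rank structure is used for sampling Ising models in~\cite{klr}. Our compilation step is a rounded form of the dynamic programming used for graphs of bounded clique-width~\cite{cmr}.

Several tools come from other areas. Couplings obtained by running two stochastic localizations with shared noise are studied in~\cite{alberts}. Lemma~\ref{lem:couple} is related in spirit to the anticoncentration of inner products on large rectangles behind the Gap-Hamming lower bound~\cite{cr}. Gaussian decoupling of Ising measures is used as in~\cite{bb}, and Lemma~\ref{lem:at} is an argument of Chen and Eldan~\cite{ce}, included for completeness.

\section{Conclusion}

For subcritical Ising models, the accuracy of variational inference with selective SPNs is governed by the hierarchical low-rank approximation error of the coupling matrix. This identifies the subcritical models on which the method can succeed, and it yields a structure learning algorithm with a guarantee against all selective SPNs of a given size. The results are asymptotic: the constants grow quickly with $\chi$, and the algorithm is not intended to be practical. It remains open to remove the logarithmic factors, to treat higher-order interactions, and to find the corresponding parameter for non-selective SPNs.

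\begin{thebibliography}{99}
\small
\bibitem{acmm} A.~Agarwal, M.~Charikar, K.~Makarychev, Y.~Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. STOC, 2005.
\bibitem{abf} M.~Aizenman, D.~Barsky, R.~Fern\'andez. The phase transition in a general class of Ising-type models is sharp. J. Stat. Phys., 1987.
\bibitem{alberts} T.~Alberts, Y.~Xu, Q.~Ye. Joint stochastic localization and applications. arXiv:2505.13410.
\bibitem{amarilli} A.~Amarilli, F.~Capelli, M.~Monet, P.~Senellart. Connecting knowledge compilation classes and width parameters. arXiv:1811.02944.
\bibitem{amsel} N.~Amsel et al. Quasi-optimal hierarchically semi-separable matrix approximation. arXiv:2505.16937.
\bibitem{augeri} F.~Augeri. A transportation approach to the mean-field approximation. arXiv:1903.08021.
\bibitem{bb} R.~Bauerschmidt, T.~Bodineau. A very simple proof of the LSI for high temperature spin systems. J. Funct. Anal., 2019.
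\bibitem{bova} S.~Bova, F.~Capelli, S.~Mengel, F.~Slivovsky. Knowledge compilation meets communication complexity. IJCAI, 2016.
\bibitem{cr} A.~Chakrabarti, O.~Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.
\bibitem{chen24} T.~Chen et al. Near-optimal hierarchical matrix approximation from matrix-vector products. arXiv:2407.04686.
\bibitem{ce} Y.~Chen, R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS, 2022.
\bibitem{cmr} B.~Courcelle, J.~Makowsky, U.~Rotics. On the fixed parameter complexity of graph enumeration problems definable in monadic second-order logic. Discrete Appl. Math., 2001.
\bibitem{decolnet} A.~de Colnet, S.~Mengel. Lower bounds for approximate knowledge compilation. IJCAI, 2020.
\bibitem{dss} J.~Ding, J.~Song, R.~Sun. A new correlation inequality for Ising models with external fields. arXiv:2107.09243.
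\bibitem{elalaoui} A.~El Alaoui, A.~Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory, 2022.
\bibitem{eldan13} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal., 2013.
\bibitem{eldan18} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530.
\bibitem{ekz} R.~Eldan, F.~Koehler, O.~Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. Probab. Theory Relat. Fields, 2022.
\bibitem{gs} V.~Guruswami, A.~K.~Sinop. Optimal column-based low-rank matrix reconstruction. SODA, 2012.
\bibitem{jkm} V.~Jain, F.~Koehler, E.~Mossel. The mean-field approximation: information inequalities, algorithms, and complexity. arXiv:1802.06126.
\bibitem{jkr} V.~Jain, F.~Koehler, A.~Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. arXiv:1808.07226.
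\bibitem{klr} F.~Koehler, H.~Lee, A.~Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. arXiv:2202.08907.
\bibitem{le} A.~T.~Le. Continuous noisy-loop models. arXiv:2611.24213.
\bibitem{leland} J.~Leland, Y.~Choi. On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281.
\bibitem{lowd} D.~Lowd, P.~Domingos. Approximate inference by compilation to arithmetic circuits. NeurIPS, 2010.
\bibitem{martens} J.~Martens, V.~Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717.
\bibitem{oum} S.~Oum, P.~Seymour. Approximating clique-width and branch-width. J. Combin. Theory Ser. B, 2006.
\bibitem{saul} L.~Saul, M.~Jordan. Exploiting tractable substructures in intractable networks. NeurIPS, 1996.
\bibitem{shih} A.~Shih, S.~Ermon. Probabilistic circuits for variational inference in discrete graphical models. NeurIPS, 2020.
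\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{lemma}[Chen and Eldan~\cite{ce}]\label{lem:at}
If $J$ satisfies (a) and (b), then for every $h$ and $\rho$, with $p=p_{J,h}$,
\[
\KL(\rho\|p)\le C\sum_i\E_\rho\KL\big(\rho(x_i\mid x_{-i})\,\|\,p(x_i\mid x_{-i})\big).
\]
\end{lemma}

\begin{proof}
With $\Lambda$ as in Lemma~\ref{lem:var}, observe $\xi_t=t\Lambda x+\Lambda^{1/2}w_t$. Let $\rho_t$ and $p_t=p_{(1-t)J,h+\xi_t}$ be the posteriors under the two priors, and let $k(t)=\E\KL(\rho_t\|p_t)$ with $x\sim\rho$. By the chain rule, $k(0)-k(t)$ is the KL divergence between the two laws of the observed path. Girsanov's formula and \eqref{eq:subg}, applied to $p_t$, give
\[
k'(t)=-\tfrac12\E\big|\Lambda^{1/2}(\E_{\rho_t}x-\E_{p_t}x)\big|^2\ge-4\chi^2k(t).
\]
So $k(0)\le e^{4\chi^2}k(1)$. Since $p_1$ is a product, tensorization of entropy bounds $k(1)$ by $\sum_i\E\KL(\rho_1(x_i\mid x_{-i})\|p_1(x_i\mid x_{-i}))$. By the chain rule for $(x_i,\xi_1)$ given $x_{-i}$, each term is at most the corresponding term in the statement.
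\end{proof}

\begin{lemma}\label{lem:repair}
Let $J$ satisfy (a) and (b), and let $K$ have width at most $r$ on a given vtree, where $r\ge1$. In polynomial time one can find a symmetric $J'$ with zero diagonal, and a vtree on which it has width at most $17\chi^2r$, such that $\|J-J'\|_F^2\le C\|J-K\|_F^2$ and $J'$ satisfies (a) and (b) with constant $2\chi$.
\end{lemma}

\begin{proof}
We may assume that $E=J-K$ has zero diagonal. We first partition the variables. Start with $U=[n]$. While $\|E_{UU}\|_F^2>r$, take a lowest node $v$ such that the restriction of $E$ to $S_v\cap U$ has squared Frobenius norm above $r$. Remove $S_{v'}\cap U$ and then $S_{v''}\cap U$ from $U$, and declare each a part. The final $U$ is also a part. Every part $A$ has $\|E_{AA}\|_F^2\le r$, and there are at most $\|E\|_F^2/r$ rounds.

When a part $A$ is removed, leaving $B$, we have $\operatorname{rank}K_{AB}\le r$. Hence
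\[
\|J_{AB}\|_F^2\le r\chi^2+\tail_r(J_{AB})\le r\chi^2+\|E_{AB}\|_F^2 .
\]
Let $J^\circ$ retain the entries of $J$ within parts. Summing over removals gives $\|J-J^\circ\|_F^2\le(4\chi^2+1)\|E\|_F^2$.

In each part, let $F_A$ be the spectral component of $E_{AA}$ with eigenvalues of absolute value at most $1/(4\chi)$. Then $E_{AA}-F_A$ has rank at most $16\chi^2r$. Let $F=\bigoplus_AF_A$, and let $J'$ be $J^\circ-F$ with its diagonal deleted. The bounds on $\|J-J'\|_F$ and $\|J'\|$ follow. Off the diagonal, $J'_{AA}=K_{AA}+(E_{AA}-F_A)$. Restricting the vtree to each part and joining the resulting trees arbitrarily gives the width bound.

It remains to check (b). The restriction of $\nu=p_{sJ^\circ,h'}$ to a part is a conditional of some $p_{sJ,h''}$, and so arises as a limit when the fields outside the part tend to infinity. Hence every exponential tilt of $\nu$ has covariance at most $\chi I$. Let $P=I/(4\chi)-sF$, so that $0\preceq P\preceq I/(2\chi)$. Then $p_{sJ',h'}$ is the $x$-marginal of the density proportional to
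\[
\nu(x)\exp\big(y^\top P^{1/2}x-|y|^2/2\big),\qquad y\in\mathbb R^n .
\]
The $y$-marginal is $\frac12$-strongly log-concave, so its Poincar\'e constant is at most $2$. The map $y\mapsto\E[x\mid y]$ is $\sqrt{\chi/2}$-Lipschitz. Therefore $\Cov(x)=\E\Cov(x\mid y)+\Cov(\E[x\mid y])\preceq2\chi I$.
\end{proof}

\begin{lemma}\label{lem:field}
Let $J'$ be as in Lemma~\ref{lem:repair}, let $E'=J-J'$ and $\hat\mu\in[-1,1]^n$, and let $p'=p_{J',\,h+E'\hat\mu}$. Then $\KL(p'\|p)\le C(\|E'\|_F^2+|\hat\mu-\mu|^2)$.
\end{lemma}

\begin{proof}
The local fields of $p$ and $p'$ differ by $E'(x-\hat\mu)$. Two single spins with fields $s,t$ have KL divergence at most $(s-t)^2/2$. Also $\|E'\|\le3\chi$, and both models have covariance at most $2\chi I$. Lemma~\ref{lem:at}, applied to $J'$, gives
\[
\KL(p\|p')\le C\,\E_p|E'(x-\hat\mu)|^2\le C(\|E'\|_F^2+|\mu-\hat\mu|^2).
\]
Let $\mu'$ be the mean of $p'$. By \eqref{eq:subg} for $p'$, we have $|\mu'-\mu|^2\le4\chi\KL(p\|p')$. Lemma~\ref{lem:at}, now applied to $J$, gives $\KL(p'\|p)\le C(\|E'\|_F^2+|\mu'-\hat\mu|^2)$. The three bounds together prove the claim.
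\end{proof}

\begin{lemma}\label{lem:compile}
Let $p'=p_{J',h'}$, where $\|J'\|\le2\chi$ and $J'$ has width at most $r$ on a given vtree, $r\ge1$. For $0<\eta\le\frac12$, a structured selective SPN $q$ with $|\log(q/p')|\le\eta$ everywhere can be built with size and time $(n/\eta)^{Cr}$.
\end{lemma}

\begin{proof}
Let $\delta=\eta/(4n^2)$. For $y\in\mathbb R^{S_v}$ put $|y|_v=\|J'_{S_v^cS_v}y\|_1$. This seminorm factors through a space of dimension at most $r$, and it is at most $2\chi n$ on sign vectors. Define sets of states $\mathcal N_v\subseteq\{-1,1\}^{S_v}$ as follows. At a leaf, $\mathcal N_v=\{-1,1\}$. Otherwise $\mathcal N_v$ is a maximal $\delta$-separated subset of $\mathcal N_{v'}\times\mathcal N_{v''}$ in $|\cdot|_v$, chosen greedily, and $f_v$ maps each pair to a state within distance $\delta$. Comparing volumes gives $|\mathcal N_v|\le(1+4\chi n/\delta)^r$. The root has one state.

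Set $\sigma_v(x)=x_i$ at leaf $i$, and $\sigma_v=f_v(\sigma_{v'},\sigma_{v''})$ elsewhere. Since $|(y',y'')|_v\le|y'|_{v'}+|y''|_{v''}$, induction gives $|x_{S_v}-\sigma_v|_v\le(|S_v|-1)\delta$. With $G'_v=J'_{S_{v'}S_{v''}}$ we have $\frac12x^\top J'x=\sum_vx_{S_{v'}}^\top G'_vx_{S_{v''}}$. Replacing the two vectors in each term one at a time yields
\[
\Big|\tfrac12x^\top J'x-\sum_v\sigma_{v'}^\top G'_v\sigma_{v''}\Big|\le2n^2\delta=\eta/2 .
\]
Define circuit nodes $u_{v,\sigma}=e^{h'_i\sigma}\mathbf 1[x_i=\sigma]$ at leaf $i$, and elsewhere
\[
u_{v,\sigma}=\sum_{(\sigma',\sigma''):\,f_v(\sigma',\sigma'')=\sigma}\exp\big(\sigma'^\top G'_v\sigma''\big)\ u_{v',\sigma'}\,u_{v'',\sigma''}.
\]
The node $u_{v,\sigma}$ is nonzero exactly when $\sigma_v(x)=\sigma$, so the circuit is selective. Its root computes the unnormalized density of $p'$ within a factor $e^{\pm\eta/2}$. Normalizing proves the lemma.
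\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Given any $K$ of width at most $r$ and any $\hat\mu\in[-1,1]^n$, apply Lemmas~\ref{lem:repair}, \ref{lem:field} and~\ref{lem:compile} in turn. Since $\|E'\|\le3\chi$, we have $|\log(p'/p)|\le Cn$ everywhere. Hence
\[
\KL(q\|p)\le\eta+\E_q\log(p'/p)\le\KL(p'\|p)+Cn\eta .
\]
Choosing $\eta=c\varepsilon/n$ gives size $(n/\varepsilon)^{Cr}$ and
\begin{equation}\label{eq:final}
\KL(q\|p)\le C\big(\|J-K\|_F^2+|\hat\mu-\mu|^2\big)+\varepsilon/3 .
\end{equation}
Now take $K$ attaining $\tau_r(J)$ and $\hat\mu=\mu$.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

We use two published results.
\begin{itemize}
\item Every matrix $G$ has at most $2r$ columns such that projecting $G$ onto their span leaves squared Frobenius error at most $2\tail_r(G)$~\cite[Theorem~1.1]{gs}.
\item Given a directed graph on $U$ with nonnegative weights, a randomized polynomial-time algorithm finds, with high probability, a split $U=A\sqcup B$ with $|A|,|B|=\Omega(|U|)$ whose weight from $A$ to $B$ is $O(\sqrt{\log|U|})$ times the minimum over balanced splits~\cite{acmm}.
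\end{itemize}

\begin{proof}
Let $r=\lceil C\log^3n\log m\rceil$ as in Theorem~\ref{thm:lower}. Round $J$ to a symmetric $\tilde J$ with entries in $\delta\mathbb Z$, where $1/\delta=\lceil Cn^2/\varepsilon\rceil$. Let $K^*$ attain $\tau_r(\tilde J)$ and put $E^*=\tilde J-K^*$. Then
\[
\|E^*\|_F^2\le2\tau_r(J)+2n^2\delta^2\le C\gap_m(p)+2n^2\delta^2 .
\]

\emph{Splitting one set.} Let $|U|\ge2$. By \eqref{eq:split}, there is a balanced split of $U$ for which $G=\tilde J_{AB}$ has $\tail_r(G)\le\|E^*_{UU}\|_F^2$. Apply the first result to $G$ and $G^\top$. This gives linearly independent columns $Y_1=\tilde J_{AT_1}$ and rows $Y_2=\tilde J_{T_2B}$, with $|T_1|,|T_2|\le2r$. Projecting on both sides gives
\[
\|G-Y_1XY_2\|_F^2\le4\tail_r(G),\qquad X=(Y_1^\top Y_1)^{-1}(Y_1^\top GY_2^\top)(Y_2Y_2^\top)^{-1}.
\]
The three matrices in parentheses have at most $2r$ rows and columns. Their entries are multiples of $\delta^3$ of magnitude at most $Cn^2$. So $(T_1,T_2,X)$ belongs to a list of $(n/\varepsilon)^{Cr^2}$ candidates, which can be enumerated without knowing $A$ and $B$.

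For each candidate form $R=\tilde J_{UT_1}X\tilde J_{T_2U}$, which has rank at most $2r$. Give the arc $(i,j)$ weight $(\tilde J_{ij}-R_{ij})^2$, and run the cut algorithm, repeating it to make its failure probability at most $1/(10n)$. Keep the candidate and split of least weight. Unless the run for the correct candidate fails, they satisfy
\[
\|(\tilde J-R)_{AB}\|_F^2\le C\sqrt{\log n}\ \|E^*_{UU}\|_F^2 .
\]

\emph{Recursion.} Starting from $U=[n]$, set $K_{AB}=R_{AB}$ and $K_{BA}=R_{AB}^\top$, and recurse on $A$ and $B$. The resulting vtree has depth $O(\log n)$, so $K$ has width $O(r\log n)$ on it. The sets at each depth are disjoint. Hence, with probability at least $0.9$,
\[
\|J-K\|_F^2\le C\log^{3/2}n\,\big(\gap_m(p)+n^2\delta^2\big).
\]

\emph{Estimating the mean.} By Lemma~\ref{lem:at}, the chain rule and convexity, one step of Gibbs sampling at a uniformly random coordinate multiplies the KL divergence to $p$ by at most $1-c/n$. The product distribution $p_{0,h}$ has divergence at most $\chi n$ from $p$. Averaging polynomially many independent runs from this start gives, in time polynomial in $n/\varepsilon$, a vector $\hat\mu\in[-1,1]^n$ with $|\hat\mu-\mu|^2\le c\varepsilon$ with probability at least $0.9$.

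Finally, apply the construction leading to \eqref{eq:final} to $K$ and $\hat\mu$. The circuit has size $(n/\varepsilon)^{Cr\log n}$ and the stated gap. The total time is $(n/\varepsilon)^{Cr^2}$.
\end{proof}

\end{document}
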